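\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{problem}{\sc Problem}[section]
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{definition}{\sc Definition}[section]
\newtheorem{proposition}{\sc Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Necessary and Sufficient Conditions for the Optimality of Affine Policies in Multi-stage Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bertsimas, Iancu and Parrilo proved that affine policies, together with affine upper bounds on the running costs, attain the minimax cost of a one-dimensional, fully observed system with interval disturbances. We determine exactly how far this theorem extends among acyclic linear networks with arbitrary gains and arbitrary information patterns. It holds for all convex costs if and only if a sign condition and a graph separation condition are met. Both can be tested in polynomial time, and both hold on every oriented tree whose controllers observe their upstream disturbances. Under the same conditions, additively separable policies are optimal for arbitrary disturbance sets and arbitrary disturbance penalties. For one-dimensional systems, we also characterize the mixed polyhedral state-control constraints that preserve the optimality of affine policies.
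\end{abstract}

\section{Introduction.}
\label{sec:intro}

A common way to make a multi-stage robust problem tractable is to require that decisions, and bounds on the stage costs, be affine in the uncertain quantities \cite{BGGN}. This restriction usually has a price. We ask for which systems the price is zero, within the following model.

\begin{problem}
\label{prob:net}
Each node $v\in V=\{1,\dots,n\}$ of a network has a scalar state, control and disturbance, related by
\begin{equation}
\label{eq:dyn}
x_v=\sum_{p<v}a_{vp}\,x_p+u_v+w_v .
\end{equation}
The disturbance $w_v$ lies in a nonempty set $\W_v\subseteq\R$, and $\W=\prod_v\W_v$. Node $v$ observes the disturbances indexed by a given set $I_v\subseteq V\setminus\{v\}$. A \emph{policy} is a family of functions $u_v:\W\to[L_v,U_v]$, where $L_v,U_v\in\R$ and $u_v$ depends only on $(w_t)_{t\in I_v}$. The goal is to attain
\begin{equation}
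\label{eq:obj}
J_{mM}=\inf_{u}\ \sup_{w\in\W}\ \sum_{v\in V}\bigl[c_v(u_v)+h_v(x_v)+r_v(w_v)\bigr].
\end{equation}
The costs $c_v,h_v:\R\to\R\cup\{+\infty\}$ are convex and lower semicontinuous, the functions $r_v:\W_v\to\R$ are arbitrary, and $J_{mM}<\infty$.
\end{problem}

We call the matrix $A=(a_{vp})$ and the sets $I_v$ the \emph{structure}, and the remaining data an \emph{instance}. In a \emph{box instance}, every $\W_v$ is a compact interval and every $r_v$ is zero. A multi-dimensional system fits the model with one node for each coordinate and period, the initial state being absorbed into the sets $\W_v$. Infinite costs express state constraints. The sets $I_v$ can describe full, local or delayed observation. The terms $r_v$ allow penalties such as $-w_v^2$, which discount large disturbances.

Bertsimas, Iancu and Parrilo \cite{BIP} studied box instances on a path, with $I_v=\{1,\dots,v-1\}$ and linear control costs. Their Theorem~3.1 says that an affine policy is optimal, and remains so when the state costs are replaced by suitable affine upper bounds. They gave a two-dimensional counterexample, and named multi-dimensional systems and mixed polyhedral state-control constraints as directions for further study. Iancu, Sharma and Sviridenko \cite{ISS} found sufficient conditions in terms of lattice uncertainty sets and supermodular value functions. They verified these for the one-dimensional system with convex control costs. To our knowledge, this is the strongest earlier extension of the theorem.

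Most other exactness results concern two stages. They cover simplex uncertainty \cite{BG}, certain sums of piecewise linear functions \cite{AD}, a supply problem on trees \cite{STZ}, and recourse structures that make affine rules pointwise optimal \cite{GTW}. Long, Qi and Zhang \cite{LQZ} study the optimality of segregated affine rules in supermodular two-stage problems. Lecl\`ere \cite{Lec} characterizes the two-stage linear programs for which affine rules are exact under every affine right-hand side. In several stages, Murthy and Padmanabhan \cite{MP} obtain optimal affine policies in a distributionally robust model whose rewards and value functions are affine. Separable rules appear as a tractable multi-stage approximation in \cite{GJN}.

Our main result, Theorem~\ref{thm:main}, identifies all structures for which the conclusion of \cite{BIP} holds in every box instance. The class includes networks of unbounded width, with merging and branching, and with decentralized information. On the same structures, we prove that separable policies are optimal for arbitrary $\W_v$ and $r_v$, which we believe to be new even for a path. Theorem~\ref{thm:mixed} answers the question about mixed constraints. As in \cite{ISS}, our policies are averages of interpolants along chains. The difference is that we interpolate the whole closed loop at once and obtain the weights from a matrix game. This step needs no value function, which is why it applies to arbitrary information patterns.

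Section~\ref{sec:structure} introduces the two conditions and the monotone policies they provide. Section~\ref{sec:main} states the theorems, and Sections~\ref{sec:proof} and~\ref{sec:mixed} prove them. Section~\ref{sec:inventory} treats an inventory model, and Section~\ref{sec:conclusions} lists open questions.

\section{Structure of the Optimal Policies.}
\label{sec:structure}

Let $H=(\Id-A)^{-1}$, so that $x=H(u+w)$. Let $G$ be the graph with an arc $p\to v$ whenever $a_{vp}\neq0$. Then $H_{vv}=1$, and $H_{vt}$ is the sum, over directed paths from $t$ to $v$, of the products of the gains. Throughout, connectivity ignores the direction of the arcs.

\begin{definition}
The graph $G_v$ is obtained from $G$ by deleting the arcs that enter $v$. The set $O_v$ is the union of the connected components of $G_v$ that meet $I_v$.
\end{definition}

The two conditions are the following.
\begin{itemize}
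\item[\textbf{C1}] There are signs $\varepsilon_v\in\{-1,1\}$ such that $\varepsilon_vH_{vt}\varepsilon_t\ge0$ for all $v,t$.
\item[\textbf{C2}] For all $v$, if $t\in O_v$ and $H_{vt}\ne0$, then $t\in I_v$.
\end{itemize}
Condition \textbf{C2} says that cutting the arcs into $v$ separates the disturbances that $v$ observes from the unobserved ones that affect it. In particular, it implies $v\notin O_v$. Once $H$ is known, both conditions can be checked by graph search. Under \textbf{C1}, multiplying $x_v,u_v,w_v$ by $\varepsilon_v$ makes $H$ nonnegative and leaves \textbf{C2} unchanged.

\begin{proposition}
\label{prop:monotone}
Suppose that $H\ge0$, that \textup{\textbf{C2}} holds, and that $\W$ is finite. Then there is an optimal policy under which every control $u_v$ is nonincreasing in $w$, and every state $x_v$ is nondecreasing in $w$.
\end{proposition}

On a fully observed path, this is the familiar monotonicity of the Dynamic Programming solution. In general, the controllers know different things, and a separate argument is needed. We give it in the Appendix.

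\section{Optimality of Affine and Separable Policies.}
\label{sec:main}

A function on $\W$ is \emph{separable} if it has the form $\sum_tF_t(w_t)$. A \emph{certificate} consists of a policy $q$ and running costs $\zeta_v,z_v:\W\to\R$ such that, with $x(w)=H(q(w)+w)$,
\begin{equation}
\label{eq:dom}
\zeta_v(w)\ge c_v(q_v(w)),\qquad z_v(w)\ge h_v(x_v(w)),\qquad\forall\,v\in V,\ w\in\W .
\end{equation}
Its \emph{value} is
\begin{equation}
\label{eq:value}
\sup_{w\in\W}\ \sum_{v}\bigl[\zeta_v(w)+z_v(w)+r_v(w_v)\bigr],
\end{equation}
which is always at least $J_{mM}$. A certificate is affine, or separable, if all the functions $q_v,\zeta_v,z_v$ are.

\begin{theorem}
\label{thm:main}
For any structure, the following statements are equivalent.
\begin{enumerate}
\item[(i)] Conditions \textup{\textbf{C1}} and \textup{\textbf{C2}} hold.
\item[(ii)] Every box instance has an affine certificate of value $J_{mM}$.
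\item[(iii)] Every instance has a separable certificate of value $J_{mM}$.
\end{enumerate}
\end{theorem}

Under \textbf{C1} and \textbf{C2}, affine policies are therefore optimal in box instances. They are also easy to compute when the costs are piecewise affine. In that case, minimizing \eqref{eq:value} over affine certificates is a robust linear program over a box, and so reduces to a linear program of polynomial size \cite{BGGN}. The following cases show the scope of the theorem.

\begin{itemize}
\item \emph{Trees.} Let $G$ be any oriented forest, and let $I_v$ be the set of strict ancestors of $v$, a partially nested pattern in the sense of \cite{HC}. Signs can be propagated along the forest to make all gains positive, which gives \textbf{C1}. Cutting the arcs into $v$ separates $v$ from its ancestors, which gives \textbf{C2}.

\item \emph{Paths.} Here $G_v$ splits into $\{1,\dots,v-1\}$ and $\{v,\dots,n\}$. Thus (ii) holds exactly when each $I_v$ is either $\{1,\dots,v-1\}$ or empty. This contains the one-dimensional results of \cite{BIP,ISS}.\footnote{The identities for intermediate times in \cite[Theorem 3.1]{BIP} follow from the one for the final time. Switching to the Dynamic Programming policy and the true costs after a given time cannot raise the value of a certificate, and cannot bring it below $J_{mM}$.}

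\item \emph{Open-loop nodes.} Condition \textbf{C2} is vacuous at a node with $I_v=\emptyset$. The network may therefore contain densely coupled blocks with nonnegative gains and open-loop controls, joined by nodes that use feedback and satisfy \textbf{C2}.

\item \emph{Full observation.} Consider $x_{k+1}=\hat Ax_k+u_k+w_k$ in $\R^d$ over at least three periods, where $\hat A$ has no zero row and all past disturbances are observed. Then (ii) holds exactly when each row of $\hat A$ has one nonzero entry. If so, $G$ is a forest and the component of $v$ in $G_v$ consists of $v$ and its descendants, so both conditions hold. If not, two second-period nodes $v,v'$ share a child. Then $G_v$ connects $v$ to a parent of $v'$, which $v$ observes, and \textbf{C2} fails.
\end{itemize}

Our second theorem concerns constraints that couple the state and the control.

\begin{problem}
\label{prob:mixed}
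Let $x_1\in\R$ be given, and for $k=1,\dots,T$ let $y_k=x_k+u_k$ and $x_{k+1}=y_k+w_k$, with $w_k$ in a compact interval. The control $u_k$ depends on $w_1,\dots,w_{k-1}$, and must keep $(x_k,y_k)$ in a nonempty polyhedron $\Pol_k\subseteq\R^2$. Minimize the worst-case value of $\sum_k[c_ku_k+h_k(x_{k+1})]$, where $c_k\in\R$ and $h_k$ is as in Problem~\ref{prob:net}. The optimal value is again denoted by $J_{mM}$.
\end{problem}

Write a nonempty polyhedron as $\Pol=\{(x,y):x\in X,\ \ell(x)\le y\le m(x)\}$, where $X$ is its projection on the first axis. The function $\ell$ is convex and piecewise affine, or identically $-\infty$. The function $m$ is concave and piecewise affine, or identically $+\infty$. The closed affine pieces of their graphs are the \emph{lower} and \emph{upper edges}.

\begin{definition}
The polyhedron $\Pol$ is \emph{tame} if:
\begin{itemize}
\item[\textup{\textbf{M1}}] each of $\ell$ and $m$ is monotone on $X$, not necessarily in the same direction;
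\item[\textup{\textbf{M2}}] whenever a point of an upper edge has a strictly smaller $y$-coordinate than a point of a lower edge, the two edges are parallel.
\end{itemize}
\end{definition}

\begin{theorem}
\label{thm:mixed}
\textup{(a)} Suppose that every $\Pol_k$ is tame and that Problem~\ref{prob:mixed} has an optimal policy of finite cost. Then there are a feasible affine policy $q$ and affine functions $z_k(w_1,\dots,w_k)\ge h_k(x_{k+1})$ with $\max_w\sum_k[c_kq_k+z_k]=J_{mM}$.

\textup{(b)} If $\Pol$ is not tame, there is an instance with $T=3$, $\Pol_1=\Pol_2=\{y=x\}$ and $\Pol_3=\Pol$ that has an optimal policy of finite cost, but no optimal affine policy.
\end{theorem}

The constraint $L\le u\le U$ of \cite{BIP} is a strip, and is tame. The state-dependent capacity $0\le u\le U-\beta x$ has $\ell(x)=x$ and $m(x)=U+(1-\beta)x$. It is tame exactly when $\beta=0$ or $\beta\ge1$.

\section{Proof of Main Theorem.}
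\label{sec:proof}

We prove (i)$\Rightarrow$(iii)$\Rightarrow$(ii)$\Rightarrow$(i). Section~\ref{sec:chains} constructs a linear operator that makes functions separable without raising the maximum of a prescribed function. Section~\ref{sec:construction} applies it to the policy of Proposition~\ref{prop:monotone}. Section~\ref{sec:counter} gives a counterexample for every structure that violates (i).

\subsection{Interpolation Along Chains.}
\label{sec:chains}

Let $\W$ be finite. A \emph{chain} $\sigma=(w^0,\dots,w^N)$ runs from the smallest point of $\W$ to the largest. Its $i$th step raises a single coordinate $t(i)$ to the next element of $\W_{t(i)}$. For $F:\W\to\R$, define
\[
F^\sigma(w)=F(w^0)+\sum_{i\in S(w)}\bigl[F(w^i)-F(w^{i-1})\bigr],\qquad
S(w)=\bigl\{i:\ w^i_{t(i)}\le w_{t(i)}\bigr\}.
\]
On $\{0,1\}^n$, these are the affine pieces of the Lov\'asz extension \cite{Lov}, and their averages correspond to the random-order values of \cite{Web}.

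\begin{lemma}
\label{lem:basic}
The map $F\mapsto F^\sigma$ is linear and fixes separable functions. The function $F^\sigma$ is separable and agrees with $F$ on $\sigma$. If $F$ is nondecreasing, nonincreasing, or independent of $w_t$, then so is $F^\sigma$.
\end{lemma}

\begin{proof}
Whether $i\in S(w)$ depends only on $w_{t(i)}$, so $F^\sigma$ is separable. Since $S(w^j)=\{1,\dots,j\}$, the sum telescopes on $\sigma$. For separable $F$, it telescopes in each coordinate. The last claim holds because $S(w)$ grows with $w$, and the relevant increments of $F$ are nonnegative, nonpositive or zero.
\end{proof}

\begin{lemma}
\label{lem:mix}
For every $F:\W\to\R$, there is a probability distribution $\lambda$ on chains such that
\[
\sum_\sigma\lambda_\sigma F^\sigma(w)\le\max_{\W}F,\qquad\forall\,w\in\W .
\]
\end{lemma}

\begin{proof}
Let $\mu$ be a distribution on $\W$. Evaluate the quantile functions of its $n$ marginals at one common uniform random variable. The resulting distribution $\nu$ has the same marginals as $\mu$. Its support is totally ordered, and so lies on some chain $\sigma$. By Lemma~\ref{lem:basic},
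\[
\E_\mu F^\sigma=\E_\nu F^\sigma=\E_\nu F\le\max F .
\]
Thus $\max_\mu\min_\sigma\E_\mu F^\sigma\le\max F$. Now apply von Neumann's minimax theorem to the finite matrix $(F^\sigma(w))_{\sigma,w}$.
\end{proof}

The next inequality is the increasing-increments property of convex functions, which is also used in \cite{BIP}.

\begin{lemma}
\label{lem:incr}
Let $\xi_0,\dots,\xi_N$ be a monotone sequence, and let $f$ be convex and finite on its convex hull. For every $S\subseteq\{1,\dots,N\}$,
\[
f\Bigl(\xi_0+\sum_{i\in S}(\xi_i-\xi_{i-1})\Bigr)\le f(\xi_0)+\sum_{i\in S}\bigl[f(\xi_i)-f(\xi_{i-1})\bigr].
\]
Consequently, if $F$ is nondecreasing or nonincreasing on $\W$, and $f$ is convex with $f\circ F$ finite, then $f\circ F^\sigma\le(f\circ F)^\sigma$.
\end{lemma}

\begin{proof}
After a reflection, the sequence is nondecreasing. Put $\eta_i=\xi_0+\sum_{j\in S,\,j\le i}(\xi_j-\xi_{j-1})$, so that $\xi_0\le\eta_i\le\xi_i$. For $i\in S$, the interval $[\eta_{i-1},\eta_i]$ is a translate to the left of $[\xi_{i-1},\xi_i]$. Convexity gives $f(\eta_i)-f(\eta_{i-1})\le f(\xi_i)-f(\xi_{i-1})$. For $i\notin S$, we have $\eta_i=\eta_{i-1}$. Summing over $i$ proves the claim.
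\end{proof}

\subsection{Construction of the Policies and Running Costs.}
\label{sec:construction}

\begin{proof}[Proof of (i)$\Rightarrow$(iii)]
Change signs so that $H\ge0$, and suppose first that $\W$ is finite. Let $u(w),x(w)$ be the controls and states given by Proposition~\ref{prop:monotone}. Their total cost $\Phi(w)$ is finite, with maximum $J_{mM}$. Apply Lemma~\ref{lem:mix} to $\Phi$, and use the resulting weights to define $\overline F=\sum_\sigma\lambda_\sigma F^\sigma$ for every $F$. Set
\begin{equation}
\label{eq:construct}
q_v=\overline{u_v},\qquad \zeta_v=\overline{c_v\circ u_v},\qquad z_v=\overline{h_v\circ x_v}.
\end{equation}
By Lemma~\ref{lem:basic}, these functions are separable, and $q_v$ depends only on the coordinates in $I_v$. Since $u_v$ is monotone, each $u_v^\sigma$ takes values between $u_v(w^0)$ and $u_v(w^N)$. Hence $L_v\le q_v\le U_v$, and $q$ is a policy.

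The operator $F\mapsto\overline F$ is linear and fixes each coordinate function $w_v$. Applying it to \eqref{eq:dyn} shows that the states under $q$ are $\overline{x_v}$. By Jensen's inequality and Lemma~\ref{lem:incr},
\[
h_v\circ\overline{x_v}\le\sum_\sigma\lambda_\sigma\,h_v\circ x_v^\sigma\le\sum_\sigma\lambda_\sigma(h_v\circ x_v)^\sigma=z_v .
\]
In the same way, $c_v\circ q_v\le\zeta_v$. The operator also fixes $\sum_vr_v(w_v)$, so
\[
\sum_v\bigl[\zeta_v+z_v+r_v\bigr]=\overline\Phi\le J_{mM}.
\]
This settles the finite case.

Now let $\W$ be arbitrary. Call a product of finite nonempty subsets of the $\W_v$ a \emph{grid}. Restricting the instance to a grid cannot raise its optimal value, so each grid has a separable certificate of value at most $J_{mM}$. For $w\in\W$, let $B(w)$ be the set of vectors $(q,\zeta,z)\in\R^{3n}$ that satisfy the control bounds, the inequalities \eqref{eq:dom} at $w$, and $\sum_v[\zeta_v+z_v+r_v(w_v)]\le J_{mM}$. This set is nonempty, because $\{w\}$ is a grid. It is compact, because the costs are lower semicontinuous and hence bounded below on compact sets. By Tychonoff's theorem, $\prod_wB(w)$ is compact.

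For each grid, the elements of $\prod_wB(w)$ that restrict to a separable certificate on that grid form a nonempty closed set. Finitely many grids lie in a common grid, so these sets have the finite intersection property, and some element belongs to all of them. For a fixed $w^*\in\W$, a function $F$ is separable exactly when
\[
F(w)-F(w^*)=\sum_t\bigl[F(w_t,w^*_{-t})-F(w^*)\bigr],\qquad\forall\,w\in\W .
\]
Each of these equations involves finitely many points, and so does each equation expressing an information constraint. The common element is therefore a separable certificate on $\W$, of value $J_{mM}$.
\end{proof}

\begin{proof}[Proof of (iii)$\Rightarrow$(ii)]
Restrict a box instance to the vertices of the box. By (iii), the restricted instance has a separable certificate of value at most $J_{mM}$. Each univariate summand is defined on at most two points, and we extend it affinely. The information constraints are preserved. The control bounds, the inequalities \eqref{eq:dom} and the bound on \eqref{eq:value} each define a convex set of disturbances. They hold at the vertices, and hence on the box.
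\end{proof}

\subsection{Counterexamples When a Condition Fails.}
\label{sec:counter}

The next lemma gives (ii)$\Rightarrow$(i), and completes the proof of Theorem~\ref{thm:main}.

\begin{lemma}
\label{lem:counter}
If \textup{\textbf{C1}} or \textup{\textbf{C2}} fails, there is a box instance with $\W=[-1,1]^n$, $c_i=0$ and $h_i(x)=\omega_i|x|$, $\omega_i>0$, in which the infimum of the values of affine certificates exceeds $J_{mM}$.
\end{lemma}

\begin{proof}
For a matrix $Z$ with rows $Z_i$, put $\Lambda(Z)=\sum_i\omega_i\|Z_i\|_1$. We use two observations.

First, an affine certificate with states $x=x^0+Zw$ has value at least $\Lambda(Z)$. Indeed, averaging the inequality $z_i\ge\omega_i|x_i|$ at the points $\pm\operatorname{sign}(Z_i)$ gives $z_i(0)\ge\omega_i\|Z_i\|_1$. This is a standard device; see \cite[Example 1]{Lec}.

Second, suppose that $Z$ has unit diagonal, and call a vertex $w$ \emph{aligned} if $w_iZ_{ij}w_j\ge0$ for all $i,j$. At any vertex, $\sum_i\omega_i|Z_iw|\le\Lambda(Z)$, with equality exactly when the vertex is aligned.

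If \textbf{C1} fails, take $L_i=U_i=0$ and $\omega_i=1$ for all $i$. Then $Z=H$, and no vertex is aligned. The cost is convex in $w$, so $J_{mM}<\Lambda(H)$.

Suppose now that \textbf{C2} fails at $v$. Then some $b\notin I_v$ with $H_{vb}\ne0$ is connected in $G_v$ to some $t\in I_v$. Fix all controls except $u_v$ at zero, and allow $|u_v|\le1+\|H_v\|_1$. Choose
\[
\omega_v=1+\sum_{i\ne v}|H_{iv}|,\qquad \omega_i=1\quad(i\ne v).
\]
Let $f_j=-H_{vj}$ for $j\in I_v$, and $f_j=0$ otherwise. The policy $u_v=f^\top w$ produces $x=Zw$, where $Z=H(\Id+e_vf^\top)$. Since $f_j=0$ for $j\ge v$, the matrix $Z$ is lower triangular with unit diagonal. Its row $Z_v$ vanishes on $I_v$ and agrees with $H_v$ elsewhere.

Any affine policy has linear part $f+d$, with $d$ supported on $I_v$. Adding $d$ raises $\|Z_v\|_1$ by $\|d\|_1$, and lowers each other $\|Z_i\|_1$ by at most $|H_{iv}|\,\|d\|_1$. By the choice of $\omega_v$, every affine certificate has value at least $\Lambda(Z)$.

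It remains to find a policy that costs less than $\Lambda(Z)$. Join $i$ and $j$ whenever $Z_{ij}\ne0$, and let $K$ be the component of $v$ in this graph. Then $Z$ is block diagonal with respect to $K$ and $V\setminus K$, and so is
\[
Z^{-1}=(\Id-e_vf^\top)(\Id-A).
\]
Apart from row $v$, this matrix equals $\Id-A$. Hence no arc of $G_v$ joins $K$ to its complement. Since $Z_{vb}=H_{vb}\ne0$, we have $b\in K$, and therefore $t\in K$. At an aligned vertex, $w_iw_j=\operatorname{sign}Z_{ij}$ whenever $Z_{ij}\ne0$. It follows that there is a sign $\eta$ with $\eta w_t=w_v$ at every aligned vertex.

Consider the policy $u_v=f^\top w-\delta\eta w_t$, where $0<\delta\le1$. At an aligned vertex, $x_v=(\|Z_v\|_1-\delta)w_v$. Thus $|x_v|$ falls by $\delta$, while each other $|x_i|$ rises by at most $\delta|H_{iv}|$. The cost there is at most $\Lambda(Z)-\delta$. At the remaining vertices, the cost is strictly below $\Lambda(Z)$ for $\delta=0$, and hence for small $\delta$. By convexity in $w$, we conclude that $J_{mM}<\Lambda(Z)$.
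\end{proof}

The lemma concerns the joint conclusion of \cite{BIP}, in which the running costs are affine as well as the policy. The conditions are not necessary for the optimality of affine policies alone, since every policy is affine when all the $I_v$ are empty. However, the weaker conclusion also fails once leaves are added to a structure that violates (i).

To see this, remove the costs from the instance above, and attach to each node $i$ a leaf $i'$ that observes $V$ and has $x_{i'}=x_i+u_{i'}$. Require $x_{i'}\ge0$ and $0\le u_{i'}\le U$, with $U$ large, and charge $\omega_i(u_{i'}+x_{i'})$. The least possible charge is $\omega_i|x_i|$, so $J_{mM}$ is unchanged. Under a feasible affine policy, the charges are affine upper bounds on $\omega_i|x_i|$. By Lemma~\ref{lem:counter}, every such policy is strictly suboptimal.

\section{Mixed Constraints on State and Control.}
\label{sec:mixed}

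This section proves Theorem~\ref{thm:mixed}. Given $\Pol$ and $\theta\in\R$, let $\gamma(x)$ be the point of $[\ell(x),m(x)]$ closest to $\theta$. The Dynamic Programming policy has this form. The issue is whether its interpolants stay in $\Pol$.

\subsection{Tame Constraints Preserve Optimality.}

\begin{lemma}
\label{lem:tame}
If $\Pol$ is tame, then $\gamma$ is monotone. Moreover, let $\xi_0,\dots,\xi_N$ be a monotone sequence in $X$, and let $p_i=(\xi_i,\eta_i)$ with $\eta_i=\gamma(\xi_i)$. Then
\[
(\xi,\eta):=p_0+\sum_{i\in S}(p_i-p_{i-1})\in\Pol,\qquad\forall\,S\subseteq\{1,\dots,N\}.
\]
\end{lemma}

\begin{proof}
If $\ell$ and $m$ are monotone in the same direction, so is $\gamma$. Otherwise the intervals $[\ell(x),m(x)]$ are nested, so $\sup\ell\le\inf m$. Then $\gamma=\max(\theta,\ell)$ or $\gamma=\min(\theta,m)$ on all of $X$, and $\gamma$ is again monotone.

Tameness is invariant under reflection in either axis. Reversing the sequence does not change the set of points $(\xi,\eta)$. We may thus assume that $\gamma$ and the sequence are nondecreasing, so that $\xi_0\le\xi\le\xi_N$ and $\eta\le\eta_N$. It suffices to prove $\eta\le m(\xi)$ for finite $m$, because the reflection $(x,y)\mapsto(-x,-y)$ then gives $\eta\ge\ell(\xi)$.

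If $\eta_N\le\theta$, then $\eta_i=\min(\theta,m(\xi_i))$ for all $i$. Lemma~\ref{lem:incr}, applied to $-\min(\theta,m)$, gives $\eta\le m(\xi)$.

If $\eta_N>\theta$, then $\eta_N=\ell(\xi_N)$, and there is nothing to prove unless $m(\xi)<\ell(\xi_N)$. In that case $\xi<\xi_N$, the function $m$ is nondecreasing by \textbf{M1}, and the left slope $\rho$ of $\ell$ at $\xi_N$ is positive. By \textbf{M2}, $m$ has slope $\rho$ wherever $m<\ell(\xi_N)$. This includes $[\xi_0,\xi]$ and all points where $m<\theta$. On $[\xi_0,\xi_N]$, the slopes of $\ell$ are at most $\rho$ by convexity. Now $\gamma$ equals $m$ where $m<\theta$, equals $\ell$ where $\ell>\theta$, and equals $\theta$ elsewhere. Its slopes on $[\xi_0,\xi_N]$ are therefore at most $\rho$, and
\[
\eta\le\eta_0+\rho(\xi-\xi_0)\le m(\xi_0)+\rho(\xi-\xi_0)=m(\xi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}(a)]
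Restrict each $w_k$ to the endpoints of its interval. Let $B$ bound all $|y_k|$ under an optimal policy in these finitely many scenarios. Put $J_{T+1}=0$ and
\[
g_k(y)=c_ky+\max_{w_k}\,(h_k+J_{k+1})(y+w_k),\qquad
J_k(x)=-c_kx+\min\{g_k(y):(x,y)\in\Pol_k\},
\]
except that $g_k(y)=+\infty$ for $|y|>B$. These functions are convex and lower semicontinuous, and $J_1(x_1)\le J_{mM}$. Each $g_k$ has a minimizer $\theta_k$, and the associated point $\gamma_k(x)$ attains the minimum that defines $J_k(x)$. The feedback $y_k=\gamma_k(x_k)$ is thus feasible, with total cost $\Phi(w)\le J_{mM}$.

Put $\varepsilon_1=1$. Let $\varepsilon_{k+1}=\varepsilon_k$ if $\gamma_k$ is nondecreasing, and $\varepsilon_{k+1}=-\varepsilon_k$ otherwise. Order the values of $w_k$ by increasing $\varepsilon_{k+1}w_k$, and form chains with respect to these orders. By induction, $\varepsilon_kx_k$ is nondecreasing in $w$. Lemmas~\ref{lem:tame} and~\ref{lem:incr} give, for every chain $\sigma$ and every scenario,
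\[
(x_k^\sigma,y_k^\sigma)\in\Pol_k,\qquad h_k\circ x_{k+1}^\sigma\le(h_k\circ x_{k+1})^\sigma .
\]
Average with the weights that Lemma~\ref{lem:mix} provides for $\Phi$. As in Section~\ref{sec:construction}, the functions $q_k=\overline{u_k}$ and $z_k=\overline{h_k\circ x_{k+1}}$ have the required properties at the vertices. By convexity, their affine extensions have them on the box.
\end{proof}

\subsection{Counterexamples for All Other Constraints.}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}(b)]
We first find $\theta$ and $\xi_0<\xi_1<\xi_2$ in $X$ such that
\begin{equation}
\label{eq:bad}
p:=p_0-p_1+p_2\notin\Pol\cap(\R\times Y),
\end{equation}
where $p_i=(\xi_i,\eta_i)$, $\eta_i=\gamma(\xi_i)$ and $Y=[\min_i\eta_i,\max_i\eta_i]$.

If $\ell$ is not monotone, choose the points with $\ell(\xi_1)<\min(\ell(\xi_0),\ell(\xi_2))$, and let $\theta=\ell(\xi_1)$. Then $\eta_0-\eta_1+\eta_2>\max Y$. The case of $m$ is symmetric.

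If \textbf{M2} fails, there are an upper and a lower edge with slopes $\rho_m\ne\rho_\ell$, and points $a,b$ interior to their respective projections, with $m(a)<\theta<\ell(b)$ for some $\theta$. After a reflection, $a<b$. Let $\delta>0$ be small. If $\rho_m>\rho_\ell$, the triple $(a,a+\delta,b)$ gives $p=(b-\delta,\ell(b)-\rho_m\delta)$, which lies below $\Pol$. If $\rho_m<\rho_\ell$, the triple $(a,b-\delta,b)$ gives $p=(a+\delta,m(a)+\rho_\ell\delta)$, which lies above $\Pol$.

Now take $x_1=\xi_0$, $w_1\in[0,\xi_1-\xi_0]$, $w_2\in[0,\xi_2-\xi_1]$, $w_3=0$ and $c_k=0$. Let $h_3(y)=|y-\theta|$ on $Y$, and $+\infty$ elsewhere. The function $J(x)=\min\{h_3(y):(x,y)\in\Pol\}$ is convex and finite on $[\xi_0,\xi_2]$. At $\xi_i$, its minimum is attained only by $\eta_i$.

At three vertices of the box, $(x_2,x_3)$ equals $(\xi_0,\xi_0)$, $(\xi_1,\xi_1)$ and $(\xi_1,\xi_2)$. These points are affinely independent, so there are affine $h_1,h_2$ for which $h_1(x_2)+h_2(x_3)+J(x_3)$ vanishes at all three. At the fourth vertex, this function equals
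\[
J(\xi_0-\xi_1+\xi_2)-J(\xi_0)+J(\xi_1)-J(\xi_2),
\]
which is nonpositive by Lemma~\ref{lem:incr}. Hence $J_{mM}=0$, this value is attained, and every optimal policy has $(x_3,y_3)=p_0,p_1,p_2$ at the three vertices. An affine one would have $(x_3,y_3)=p$ at the fourth. By \eqref{eq:bad}, it would be infeasible or have infinite cost.
\end{proof}

\section{An Application in Inventory Management.}
\label{sec:inventory}

Consider stocking points that operate separately for a while and are then merged, as when stores pass their remaining stock and backlog to regional outlets. A node is one stocking point in one period. It has at most one successor, and may have many predecessors. With demands $d_v$ in compact intervals, the inventories satisfy
\[
x_v=\sum_{p\to v}x_p+u_v-d_v .
\]
Orders are capacitated, and the ordering, holding and backlogging costs are convex. The manager at $v$ observes the demands at the strict ancestors of $v$. This is a forest, so Theorem~\ref{thm:main} applies with $w=-d$. The first part of the next result extends the interpretation of the coefficients in \cite[Proposition 5.1]{BIP}.

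\begin{proposition}
\textup{(a)} There are optimal orders $q_v=q_{v,0}+\sum_{t\in I_v}q_{v,t}d_t$ with $q_{v,t}\ge0$ and $\sum_{v:\,t\in I_v}q_{v,t}\le1$ for every $t$. Each order thus replaces a fixed fraction of each upstream demand.

\textup{(b)} Suppose that $\sum_t\rho_t|d_t-\hat d_t|$ is subtracted from the cost, where $\hat d_t$ is a nominal demand in the interval of $d_t$. Then there are optimal orders that are separable, continuous and piecewise affine, with breakpoints only at the $\hat d_t$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:basic}, the construction \eqref{eq:construct} preserves monotonicity. Orders are therefore nondecreasing in $d$, and inventories are nonincreasing. The coefficient of $d_t$ in the inventory at the last node of its tree is $\sum_vq_{v,t}-1$, which proves (a). (If $d_t$ is fixed, take $q_{v,t}=0$.)

For (b), apply Theorem~\ref{thm:main}(iii) with $d_t$ restricted to its two endpoints and $\hat d_t$, and interpolate each summand linearly. On each cell of this grid, the certificate and the penalty are affine. The required inequalities extend from the vertices of the cell by convexity.
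\end{proof}

Lead times behave differently. At a single stocking point with lead time $\tau\ge1$, the order arriving in period $v$ has $I_v=\{1,\dots,v-\tau-1\}$. This violates \textbf{C2} as soon as $n\ge\tau+2$. For example, take $n=3$, $\tau=1$, $u_1=u_2=0$, $|u_3|\le2$, $\W=[-1,1]^3$ and cost $|x_2|+|x_3|$. By the first observation in the proof of Lemma~\ref{lem:counter}, every affine certificate has value at least $4$. Yet the policy $u_3=-2w_1$ has worst-case cost $3$.

\section{Conclusions. Future Directions.}
\label{sec:conclusions}

Within Problem~\ref{prob:net}, the theorem of \cite{BIP} rests on two features: the responses to the disturbances have consistent signs, and what a controller observes reaches it through a single scalar inflow. The dimension of the system plays no further role. For mixed constraints in one dimension, the deciding feature is tameness.

Our counterexamples place a disturbance and a cost at every node. Weaker conditions may suffice when some of these are known to vanish, and we have not characterized that case. We also leave open the classification of the structures on which affine policies are always optimal when charged their true costs.

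\section{Appendix.}

We prove Proposition~\ref{prop:monotone}. Throughout, $\W$ is finite and \textbf{C2} holds. Policies then form a compact convex subset of a Euclidean space, and the cost in each scenario is convex and lower semicontinuous in the policy. In particular, an optimal policy exists.

\subsection{Technical Lemmas.}

We use the following theorem of the alternative.

\begin{lemma}[Fan, Glicksberg and Hoffman \cite{FGH}]
\label{lem:alt}
Let $F_1,\dots,F_m$ be real-valued convex functions on a nonempty convex set $\Pi$, with $\max_iF_i\ge K$ on $\Pi$. Then $\sum_i\mu_iF_i\ge K$ on $\Pi$ for some probability vector $\mu$.
\end{lemma}

In our applications, $\Pi$ is the set of policies with finite cost in every scenario, and $\mu$ is a worst-case distribution. The next lemma is a standard exchange argument from monotone comparative statics \cite{Top}.

\begin{lemma}
\label{lem:select}
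Let $c,g:\R\to\R\cup\{+\infty\}$ be convex and lower semicontinuous, and let
\[
K(s)=\min_{L\le u\le U}\,[c(u)+g(s+u)].
\]
On the set where $K$ is finite, the smallest minimizer $\varphi(s)$ is nonincreasing, and $s+\varphi(s)$ is nondecreasing.
\end{lemma}

\begin{proof}
Let $s'=s+d$ with $d>0$, and put $u=\varphi(s)$, $u'=\varphi(s')$.

Suppose that $u'>u$. Convexity gives $g(s+u')+g(s'+u)\le g(s+u)+g(s'+u')$. Using $u'$ at $s$ and $u$ at $s'$ then costs at most $K(s)+K(s')$ in total. So $u$ is a minimizer at $s'$ smaller than $u'$, a contradiction.

Suppose that $u'+d<u$. Use $u'+d$ at $s$ and $u-d$ at $s'$. This exchanges the two arguments of $g$, and $c(u'+d)+c(u-d)\le c(u')+c(u)$. So $u'+d$ is a minimizer at $s$ smaller than $u$, again a contradiction.
\end{proof}

Let $N_v$ consist of $v$ and its ancestors in $G$, and put $D_v=V\setminus O_v$. Recall that $v\in D_v$.

\begin{lemma}
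\label{lem:graph}
\textup{(a)} Every arc between $O_v$ and $D_v$ goes from $O_v$ into $v$. Hence $i\in O_v$ implies $N_i\subseteq O_v$, and $i\in D_v$ with $i<v$ implies $N_i\subseteq D_v$.

\textup{(b)} Suppose that $G$ is connected, $j\ne v$ and $v\notin O_j$. If $j\in O_v$, then $O_j\subseteq O_v$. If $j\in D_v$, then $O_j\subseteq D_v$.
\end{lemma}

\begin{proof}
An arc between $O_v$ and $D_v$ is absent from $G_v$, so it enters $v$. This gives (a).

If $G$ is connected, every component of $G_v$ that does not contain $v$ sends an arc into $v$. Hence $O_v\cup\{v\}$ and $D_v$ both induce connected subgraphs of $G$. The one that avoids $j$ remains connected in $G_j$. It contains $v\notin O_j$, and so is disjoint from $O_j$. This gives (b).
\end{proof}

\subsection{Reduction to Local Feedback.}

A \emph{relaxed policy} is defined like a policy, except that $u_j$ may depend on all coordinates in $O_j\supseteq I_j$. Define the observed inflow at $j$ by
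\[
s_j=\sum_{p\in O_j}a_{jp}x_p .
\]
A relaxed policy is \emph{local at $j$} if $u_j=\varphi_j(s_j)$, where $\varphi_j(s)$ is nonincreasing and $s+\varphi_j(s)$ is nondecreasing on the set of values of $s_j$.

\begin{lemma}
\label{lem:local}
If $G$ is connected, some relaxed policy is local at every node and has worst-case cost at most $J_{mM}$.
\end{lemma}

\begin{proof}
Start from an optimal policy, and process the nodes in increasing order. Suppose that the current relaxed policy has cost at most $J_{mM}$ and is local at $1,\dots,v-1$. Then, for $i<v$, both $u_i$ and $x_i$ depend only on the coordinates in $N_i$.

Write $O=O_v$, $D=D_v$ and $w=(\alpha,\beta)$, with $\alpha=w_O$ and $\beta=w_D$. By Lemma~\ref{lem:graph}(a), the inflow $s=s_v$ depends only on the coordinates in $N_v\cap O$. The same lemma, applied to $j$, shows that
\begin{equation}
\label{eq:knows}
v\in O_j\quad\Longrightarrow\quad s\text{ depends only on the coordinates in }O_j .
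\end{equation}
Split the total cost by nodes as $\Phi_O+\Phi_D$. The term $\Phi_O$ is determined by $\alpha$ and the controls in $O$, and is convex in these controls. The term $\Phi_D$ is determined by $s$, $\beta$ and the controls in $D$.

\emph{The subproblem on $D$.} Let $E=\{j\in D:\ j>v,\ v\in O_j\}$. The controls at the nodes of $D\setminus(E\cup\{v\})$ depend only on $\beta$. This follows from Lemma~\ref{lem:graph}(a) for $j<v$, and from Lemma~\ref{lem:graph}(b) for $j>v$. We keep these controls fixed.

For a given number $s$, minimize $\max_\beta\Phi_D$ over a number $u_v$ and functions $u_j$ of $\beta_{O_j\cap D}$, $j\in E$, all within their bounds. The states in $D$ depend on $s$ and $u_v$ only through $s+u_v$. Minimizing first over $(u_j)_{j\in E}$, which range over a compact convex set, we can write the optimal value as
\[
K(s)=\min_{L_v\le u\le U_v}\,[c_v(u)+g(s+u)],
\]
with $g$ convex and lower semicontinuous. Let $\varphi$ be given by Lemma~\ref{lem:select}.

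For each fixed $\alpha$, the current policy supplies a solution of finite cost to the subproblem with $s=s(\alpha)$, because $u_v$ depends only on $\alpha$. So $K(s)$ is finite for every value $s$ that occurs. For each such $s$, Lemma~\ref{lem:alt} provides a distribution $\mu_s$ of $\beta$ under which every solution of finite cost has expected cost at least $K(s)$. In particular, the current policy satisfies
\begin{equation}
\label{eq:saddle}
\E_{\beta\sim\mu_{s(\alpha)}}\Phi_D(\alpha,\beta)\ge K(s(\alpha)),\qquad\forall\,\alpha .
\end{equation}

\emph{The new policy.} Put $u_v'=\varphi(s)$. For each value of $s$, choose controls $(u_j')_{j\in E}$ that complete $\varphi(s)$ to an optimal solution of the subproblem. For $j\in O$, put
\[
u_j'(\alpha)=\E_{\beta\sim\mu_{s(\alpha)}}\,u_j(\alpha,\beta).
\]
If $j\in O$, and either $j<v$ or $v\notin O_j$, then $u_j$ does not depend on $\beta$ by Lemma~\ref{lem:graph}, so $u_j'=u_j$. Thus no control before $v$ changes, and neither does $s$. Every control $j\ne v$ that does change has $v\in O_j$, and by \eqref{eq:knows} it still depends only on the coordinates in $O_j$. Hence $u'$ is a relaxed policy, local at $1,\dots,v$.

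By Jensen's inequality and \eqref{eq:saddle}, its cost at any $(\alpha,\beta')$ is at most
\[
\E_{\beta\sim\mu_{s(\alpha)}}\Phi_O(\alpha,\beta)+K(s(\alpha))
\le\E_{\beta\sim\mu_{s(\alpha)}}\bigl[\Phi_O(\alpha,\beta)+\Phi_D(\alpha,\beta)\bigr]\le J_{mM},
\]
where $\Phi_O$ and $\Phi_D$ are evaluated under the old policy. This completes the induction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:monotone}.}

\begin{proof}
We first reduce to connected $G$. For each component of $G$, consider the problem on that component, with the sets $I_v$ intersected with it. This problem satisfies the hypotheses. Lemma~\ref{lem:alt} gives it a worst-case distribution, and we take the product of these distributions. Once the disturbances outside a component are fixed, any policy of finite cost for the whole network restricts to one for that component. Its expected cost under the product is therefore at least the sum of the optimal values of the components. So optimal policies for the components combine into an optimal policy for the network.

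Let $G$ be connected, and take the relaxed policy of Lemma~\ref{lem:local}. Fix two scenarios, and let $\Delta$ denote differences between them. By locality, $\Delta u_i=-\kappa_i\Delta s_i$ for some $\kappa_i\in[0,1]$. Thus $\Delta x$ solves \eqref{eq:dyn} with disturbance $\Delta w$ and no controls, after the gain of each arc from $O_i$ into $i$ is multiplied by $1-\kappa_i$.

By Lemma~\ref{lem:graph}(a), a directed path never enters $O_i$, and can leave it only through an arc into $i$. So a path from $t$ to $j$ uses such an arc exactly when $t\in O_i$ and $j\notin O_i$, and it then uses only one. All paths from $t$ to $j$ are therefore scaled by the same factor, and
\[
\Delta x_j=\sum_{t\in V}H_{jt}\,\Delta w_t\prod_{i:\ t\in O_i,\ j\notin O_i}(1-\kappa_i),
\qquad
\Delta s_j=\sum_{t\in O_j}H_{jt}\,\Delta w_t\prod_{i\ne j:\ t\in O_i,\ j\notin O_i}(1-\kappa_i).
\]
If $\Delta w$ vanishes on $I_j$, then \textbf{C2} gives $\Delta s_j=0$, and so $\Delta u_j=0$. The relaxed policy is thus a policy, and it is optimal. If $\Delta w\ge0$, then $H\ge0$ gives $\Delta x_j\ge0$ and $\Delta s_j\ge0$, and so $\Delta u_j\le0$.
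\end{proof}

\end{document}
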